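# On Sharpest Tail Bounds and the Monotone Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent real random variables about which only tail bounds $P(|X_i|\ge t)\le f_i(t)$ are known, and let $g$ be a Borel function. The sharpest tail bound $S(t)$ is the supremum of $P(g(X)\ge t)$ over all such $X$. Harrison found it in special cases and asked what it would take to find it in general.

We compare $S(t)$ with a single probability. Take independent $Y_i\ge0$ with tails exactly $f_i$, and let $M(t)$ be the probability that $g$ reaches $t$ somewhere in the box $\prod_i[-Y_i,Y_i]$. For every subadditive $g$, every $n$ and all tails, we prove
$$M(7t)/7\le S(t)\le M(t).$$
For norms, $7$ can be replaced by $3$, and the factor $3$ in the threshold is optimal. For subadditive functions that factor cannot be less than $5$. The proof writes any random vector in the box, however dependent, as a sum of seven mixtures of tail bounded vectors with independent components. Under conditional tail bounds five summands suffice and four do not.

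For arbitrary Borel $g$ and $n\ge2$ we prove $c_nM/\log^{n-2}(e/M)\le S\le M$, with no change of threshold. The power of the logarithm is optimal, and the best $c_2$ is $0.40726\ldots$. For $n=3$, under the Exponential Time Hypothesis, no polynomial time estimate of $S$ has a smaller power.

**Contents.** 1. Introduction. 2. Dependent random variables as sums of independent ones. 3. Sharpness of the constants. 4. Arbitrary functions of independent random variables.

# Chapter 1. Introduction

## 1.1. Preliminaries

Products, absolute values and inequalities of vectors are taken componentwise. For $y\ge0$ let $B(y)=\{x\in\mathbb R^n:|x|\le y\}$. The Minkowski sum of $r$ copies of $K$ is written $K^{(r)}$, with $K^{(0)}=\{0\}$. The letter $\varepsilon$ denotes a uniform sign, or a vector of independent uniform signs, independent of everything else. Probability spaces are enlarged when needed.

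As in [1], a *tail bound* is a left continuous nonincreasing $f_i:[0,\infty)\to[0,1]$ with $f_i(0)=1$ and limit $0$. Let $\mathcal T(f)$ be the class of random vectors with independent components satisfying $P(|X_i|\ge t)\le f_i(t)$ for all $i$ and $t\ge0$.

For $s\ge0$ put $y_i(s)=\sup\{t:f_i(t)\ge e^{-s}\}$. Then $y_i(s)\ge t$ iff $f_i(t)\ge e^{-s}$. If $\xi_1,\dots,\xi_n$ are independent standard exponential variables, the variables $Y_i=y_i(\xi_i)$ are independent and $P(Y_i\ge t)=f_i(t)$. Throughout, $Y$ denotes a vector with this law; it is called $\widetilde X$ in [1].

For Borel $V\subset\mathbb R^n$ define
$$S(V)=\sup_{X\in\mathcal T(f)}P(X\in V),\qquad M(V)=P\big(B(Y)\cap V\ne\emptyset\big).$$
The set $\{y:B(y)\cap V\neq\emptyset\}$ is analytic, hence universally measurable [16, 21.10].

Write $S_g(t)$ and $M_g(t)$ when $V=\{g\ge t\}$. For continuous $g$,
$$M_g(t)=P(g^*(Y)\ge t),\qquad\text{where } g^*(y)=\max_{|x|\le y}g(x).$$
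We call $g^*$ the *monotone envelope* of $g$.

A random vector $X$ is a *mixture from* $\mathcal T(f)$ if its conditional law, given some random element, is almost surely the law of a member of $\mathcal T(f)$. Such an $X$ satisfies $P(X\in V)\le S(V)$.

## 1.2. Introduction to sharpest tail bounds

The function $S_g$ is the best concentration inequality that follows from independence and the tails. Harrison [1] proved $S_g(t)=P(g(Y)\ge t)$ when $g$ increases on $[0,\infty)^n$ and $g(x)\le g(|x|)$. For continuous $g$ he showed that the supremum is attained by a shift operator on some product set. That set is not identified, and for finite $V$ the search for it may be exponentially long. The sequel [2] gives upper bounds of union bound type.

Other comparison results for tail bounded variables rely on convexity, usually with symmetry or centering. They include the classical contraction principles [4, Chapter 4], [5], and the recent sharp convex order bounds [6], [7].

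Our goal is to show that Harrison's formula survives in great generality once $g$ is replaced by $g^*$. The main result, theorem 2.4.1, concerns subadditive functions, meaning $g(x+x')\le g(x)+g(x')$. It states that
$$\tfrac17M_g(7t)\le S_g(t)\le M_g(t).$$
The constants depend neither on $n$ nor on the tails, and no moments are assumed. The theorem covers all norms. It also covers nonconvex functions such as $\sum_j|(Ax)_j|^p$ for $0<p<1$, or the distance to a lattice.

Chapter 3 bounds the constants from below. Chapter 4 treats arbitrary Borel $g$, where some dependence on $n$ is unavoidable.

The closest work in method is that of Song [8] and Hua, Song and Tudose [9] on Talagrand's convexity problem. It is proved in [9] that a vector dominated in convex order by a standard Gaussian vector is a sum of three standard Gaussian vectors. From these papers we take the idea of proving a statement about sets by writing a random vector as a bounded sum. Their tools are Gaussian. Our vectors have arbitrary tails and need not be centered.

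Several other ideas have precedents.

- Sums of dependent uniform variables are studied in [10].
- The twins of section 2.3 are tangent copies in the sense of [5].
- Exchanging one coordinate at a time goes back to McDiarmid's coupling [11] and Pajor's lemma [12].
- Section 2.5 combines the symmetrization of [13] with a compression argument. Its analogue for expectations follows from [4, Theorem 4.12].
- The selection of boxes in section 4.2 is in the spirit of [14].

## 1.3. Different types of dependence

A vector $Z$ may obey the tails $f$ in four ways:

1. It has independent components, so that $Z\in\mathcal T(f)$.
2. It is *conditionally tail bounded*: $P(|Z_i|\ge t\mid Z_1,\dots,Z_{i-1})\le f_i(t)$ almost surely, for all $i,t$.
3. It is *dominated*: it can be coupled with $Y$ so that $|Z|\le Y$.
4. Only the marginal bounds $P(|Z_i|\ge t)\le f_i(t)$ hold.

Each condition implies the next, by the following lemma.

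**Lemma 1 (domination).**

(i) *If $Z$ is conditionally tail bounded, it can be coupled with $Y$ so that $|Z|\le Y$ and each $Y_i$ is independent of $(Z_j,Y_j)_{j<i}$.*

(ii) *$M(V)$ is the maximum of $P(Z\in V)$ over dominated $Z$. In particular $S(V)\le M(V)$.*

*Proof.* (i): Let $\nu_i$ be the conditional law of $|Z_i|$ given $(Z_j)_{j<i}$. Take new independent uniform variables $R_i$ on $(0,1)$, and put
$$\omega_i=\nu_i\big((|Z_i|,\infty)\big)+R_i\,\nu_i\big(\{|Z_i|\}\big).$$
Given $(Z_j,R_j)_{j<i}$, the variable $\omega_i$ is uniform. Also $\omega_i\le f_i(|Z_i|)$. So $Y_i=y_i(-\log\omega_i)$ has the required properties.

(ii): The bound $P(Z\in V)\le M(V)$ is clear. For equality, let $Z$ be a measurably chosen point of $B(Y)\cap V$ when this set is nonempty [16, 18.1], and $0$ otherwise. ∎

## 1.4. Examples of simple cases

**Example 1.** Let $V=\{(a_1,b_1),(a_2,b_2)\}$ with $0<a_1<a_2$ and $0<b_2<b_1$. Put
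$$\alpha=f_1(a_1)f_2(b_1),\qquad \beta=f_1(a_2)f_2(b_2),\qquad \gamma=f_1(a_2)f_2(b_1).$$
Harrison computes $S(V)=\max\{\alpha,\beta,\alpha+\beta-2\gamma\}$, whereas $M(V)=\alpha+\beta-\gamma$. The gap arises because each $X_i$ must be chosen knowing only $Y_i$. Theorem 4.1.1 finds the largest possible ratio between $M$ and $S$ in the plane.

**Example 2.** It is hypothesized in [1] that the sharpest bound of type 4 is asymptotically correct for type 1. This fails for $g(x)=\sum x_i$ and $f_i(t)=P(|G|\ge t)$, with $G$ standard Gaussian. Equal components give the tail $P(|G|\ge t/n)$, while $S_g(t)\le2^ne^{-t^2/(2n)}$. Theorem 2.4.1 proves a version of the hypothesis, up to constants, for types 2 and 3 and subadditive $g$.

# Chapter 2. Dependent random variables as sums of independent ones

## 2.1. Overview

The goal of this chapter is the following theorem and its consequences.

**Theorem 2.1.1 (decomposition).** *Let $n$ and the tail bounds $f$ be arbitrary.*

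(i) *Every dominated vector is a sum of six members of $\mathcal T(f)$ and one mixture from $\mathcal T(f)$.*

(ii) *Every conditionally tail bounded vector is a sum of four members of $\mathcal T(f)$ and one mixture from $\mathcal T(f)$.*

The summands depend on one another.

Let $\sigma\in\{-1,1\}^n$ be random and defined together with $Y$. Call $(\sigma,Y)$ *adapted* if each $Y_i$ is independent of $(\sigma_j,Y_j)_{j<i}$. The proof has three steps.

Step 1: Two summands reduce a dominated vector to the form $\sigma Y$.

Step 2: If $(\sigma,Y)$ is adapted, $\sigma Y$ needs three summands.

Step 3: In general, early signs may carry information about later components of $Y$. Two further summands reduce this case to the adapted one.

## 2.2. Without loss of generality $|Z|=Y$

**Lemma 2 (step 1).** *If $|Z|\le Y$, then $Z=UY+U'Y+\sigma Y$, where $UY,U'Y\in\mathcal T(f)$ and $\sigma\in\{-1,1\}^n$. For the coupling of lemma 1 (i), $(\sigma,Y)$ is adapted.*

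*Proof.* Put $a_i=Z_i/Y_i$, with $a_i=0$ if $Y_i=0$. Let $U$ be uniform on $[-1,1]^n$ and independent of $(Z,Y)$. Define
$$\sigma_i=\begin{cases}1&U_i<a_i\\-1&U_i\ge a_i\end{cases}\qquad\qquad U_i'=a_i-\sigma_i-U_i .$$
The stated identity holds by construction.

The map $U_i\mapsto U_i'$ reflects each of $[-1,a_i]$ and $[a_i,1]$ about its midpoint. So $U'$ is also uniform on the cube given $(Z,Y)$, and $UY,U'Y\in\mathcal T(f)$.

The last assertion holds because $\sigma_j$ is a function of $(Z_j,Y_j,U_j)$. ∎

## 2.3. Twins

Given $(\sigma,Y)$, introduce for each $i$ three *auxiliary variables*: a copy $Y_i'$ of $Y_i$, a uniform $R_i$ on $(0,1)$, and a fair coin $c_i\in\{1,2\}$. They are mutually independent and independent of $(\sigma,Y)$.

Let $G$ be a random vector that is a function of $(\sigma,Y)$ and the auxiliary variables of index less than $i$. Choose a Borel function $\pi$ with $\pi(G,Y_i)=P(\sigma_i=1\mid G,Y_i)$. The *twin of $\sigma_i$ given $G$* is
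$$\tau=\begin{cases}1&R_i\le\pi(G,Y_i')\\-1&\text{otherwise.}\end{cases}$$

**Lemma 3 (twins).** *Suppose $Y_i$ is independent of $G$, and fix $r\in\{1,2\}$. Let $X=\sigma_iY_i$ if $c_i=r$, and $X=-\tau Y_i'$ otherwise. Then $X$ is independent of $G$ and has the law of $\varepsilon Y_i$.*

*Proof.* The pairs $(G,Y_i)$ and $(G,Y_i')$ have the same law. Hence so do $(G,Y_i,\sigma_i)$ and $(G,Y_i',\tau)$. The coin is independent of both triples. For bounded Borel $\varphi$, therefore,
$$\mathbb E\varphi(G,X)=\tfrac12\mathbb E\big[\varphi(G,\sigma_iY_i)+\varphi(G,-\sigma_iY_i)\big]=\tfrac12\mathbb E\big[\varphi(G,Y_i)+\varphi(G,-Y_i)\big].\qquad∎$$

**Lemma 4 (step 2).** *If $(\sigma,Y)$ is adapted, then $\sigma Y=X^1+X^2+X^3$, where $X^1,X^2$ have the law of $\varepsilon Y$ and $X^3$ is a mixture from $\mathcal T(f)$.*

*Proof.* Let $G_i=(\sigma_j,Y_j,Y_j',R_j,c_j)_{j<i}$, which is independent of $Y_i$. Let $\tau_i$ be the twin of $\sigma_i$ given $G_i$. For $r=1,2$ put
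$$X_i^r=\begin{cases}\sigma_iY_i&c_i=r\\-\tau_iY_i'&c_i\ne r\end{cases}\qquad\qquad X^3_i=\tau_iY_i' .$$
These three add up to $\sigma_iY_i$.

The variables $X^r_1,\dots,X^r_{i-1}$ are functions of $G_i$. By lemma 3, $X^r$ has the law of $\varepsilon Y$.

The auxiliary variables are independent of $(\sigma,Y)$. So the function $\pi$ defining $\tau_i$ can be taken to depend on $G_i$ only through $(\sigma_j,Y_j)_{j<i}$. Given $(\sigma,Y)$, each $X_i^3$ is then a function of $(Y_i',R_i)$ alone, and $|X_i^3|=Y_i'$. Thus $X^3$ is a mixture from $\mathcal T(f)$. ∎

Without adaptedness, $Y_i$ need not be independent of the joint past, and this proof breaks down. The remedy is to give each summand its own twin. That twin is conditioned only on the past of the same summand and on the future of $Y$.

**Lemma 5 (step 3).** *For arbitrary $\sigma$ one has $\sigma Y=X^1+X^2+\tau Y'$, where $X^1,X^2$ have the law of $\varepsilon Y$, $Y'$ has the law of $Y$, and $(\tau,Y')$ is adapted.*

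*Proof.* We construct the $X_i^r$ by induction on $i$, maintaining for each $r\in\{1,2\}$ that
$$(X_1^r,\dots,X_i^r,Y_{i+1},\dots,Y_n)\ \text{ has independent components.}\tag{1}$$
This is true for $i=0$. Assume it for $i-1$, and put
$$G_i^r=(X^r_1,\dots,X^r_{i-1},Y_{i+1},\dots,Y_n).$$
Then $Y_i$ is independent of $G_i^r$. Let $\tau_i^r$ be the twin of $\sigma_i$ given $G^r_i$, and define
$$X_i^r=\begin{cases}\sigma_iY_i&c_i=r\\-\tau^r_iY_i'&c_i\ne r.\end{cases}$$
By lemma 3, $X_i^r$ is independent of $G_i^r$ and has the law of $\varepsilon Y_i$. This proves (1) for $i$. At $i=n$ we find that $X^r$ has the law of $\varepsilon Y$.

Put $\tau_i=\tau_i^{3-c_i}$. Then $X_i^1+X_i^2+\tau_iY_i'=\sigma_iY_i$.

Finally, $(\tau_j,Y_j')_{j<i}$ is a function of $(\sigma,Y)$ and the auxiliary variables of index less than $i$. It is therefore independent of $Y_i'$. ∎

*Proof of theorem 2.1.1.* For (i), apply lemma 2, then lemma 5, then lemma 4 to $(\tau,Y')$ with new auxiliary variables. This uses $2+2+3$ summands. For (ii), apply lemma 1 (i), lemma 2 and lemma 4. ∎

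## 2.4. Main result for subadditive functions

**Theorem 2.4.1.** *Let $n$ and the tail bounds $f$ be arbitrary.*

(i) *If $K,V\subset\mathbb R^n$ are Borel and $V\cap K^{(7)}=\emptyset$, then $M(V)\le7S(K^c)$.*

(ii) *If $g:\mathbb R^n\to\mathbb R$ is Borel and subadditive, then for all $t$,*
$$\tfrac17M_g(7t)\le S_g(t)\le M_g(t).$$

(iii) *For such $g$ and conditionally tail bounded $Z$, one has $P(g(Z)\ge5t)\le5S_g(t)$.*

*Proof.* (i): By lemma 1 choose a dominated $Z$ with $P(Z\in V)=M(V)$, and decompose it by theorem 2.1.1 (i). If $Z\in V$, one of the seven summands lies outside $K$. Each does so with probability at most $S(K^c)$.

(ii): Take $K=\{g<t\}$ and $V=\{g\ge7t\}$. The upper bound is lemma 1.

(iii): Argue in the same way with theorem 2.1.1 (ii). ∎

Part (i) has a geometric reading. Suppose an open set $K$ contains each member of $\mathcal T(f)$ with probability at least $1-\delta$. Then $K^{(7)}$ contains the entire random box $B(Y)$ with probability at least $1-7\delta$.

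## 2.5. Convex sets and Schur multipliers

**Theorem 2.5.1.** *If $K$ is open and convex, then $M((3K)^c)\le3S(K^c)$. In particular, for every seminorm $g$ and $t>0$,*
$$\tfrac13M_g(3t)\le S_g(t)\le M_g(t).$$

*Proof.* Put $\delta=S(K^c)$. We may assume $0\in K$, since otherwise $\delta=1$. Let $T$ be the polar of $K$, which is compact. Set
$$p(x)=\max_{u\in T}\sum_iu_ix_i,\qquad \tilde p(x)=\max_{u\in T}\sum_i|u_i|x_i .$$
Then $K=\{p<1\}$, and $\mu:=M((3K)^c)=P(\tilde p(Y)\ge3)$.

Let $Y'$ be an independent copy of $Y$. For fixed $u\in T$, the vector $(\operatorname{sgn}u)Y'$ lies in $\mathcal T(f)$. Hence $P(\sum|u_i|Y_i'<1)\ge1-\delta$. Conditioning on $Y$ and using a maximizing $u$ gives
$$(1-\delta)\mu\le P(\tilde p(D)>2),\qquad D=Y-Y'.$$

We claim $P(\tilde p(D)>2)\le P(p(D)>2)$. Replace $u_i$ by $|u_i|$ throughout $T$, one index $i$ at a time. Condition on $|D_i|$ and $(D_j)_{j\ne i}$, so that only a uniform sign remains random.

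Each $u$ determines the set of signs for which $\langle u,D\rangle>2$. The replacement preserves the size of each such set and makes the sets nested. So it cannot increase the size of their union. This proves the claim.

Finally,
$$P(p(D)>2)\le P(Y\notin K)+P(-Y'\notin K)\le2\delta.$$
Therefore $\mu\le2\delta+\delta\mu\le3\delta$. ∎

The motivation in [1] was the $d$-linear Schur multiplier $\mathfrak M$ of [3], treated there for nonnegative coefficients. Allow coefficients of any sign, and let $g=\|\mathfrak M(\cdot)\|$ for any matrix seminorm. For $d=1$, theorem 2.5.1 determines $S_g$ up to absolute constants.

For $d\ge2$ we do not obtain a dimension-free formula, although chapter 4 applies. We do obtain a dimension-free comparison. If $Z^1,\dots,Z^d$ are dominated matrices independent of one another, then
$$P\big(g(Z^1,\dots,Z^d)\ge7^dt\big)\le7^dS_g(t).$$
To see this, decompose the matrices independently and expand by multilinearity.

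# Chapter 3. Sharpness of the constants

## 3.1. Overview

**Theorem 3.1.1.** *Let $0<\gamma<1/5$. Each of the following holds for some $n$ and some identical tail bounds $f_1=\dots=f_n$.*

(i) *There is a norm $g$ with $S_g(1+\gamma)\le\gamma$ and $M_g(3-\gamma)\ge1-\gamma$.*

(ii) *There are a continuous subadditive $g$ and a conditionally tail bounded $Z$ with $S_g(1+\gamma)\le\gamma$ and $P(g(Z)\ge5)\ge1-\gamma$. This $Z$ is not a sum of four mixtures from $\mathcal T(f)$.*

So the threshold factors in theorem 2.5.1 and theorem 2.4.1 (iii) are optimal, whatever constant multiplies the probability. The number of summands in theorem 2.1.1 (ii) is optimal too. The best threshold factor in theorem 2.4.1 (ii) lies between $5$ and $7$; we do not know its value.

The construction arranges the coordinates in blocks. The values of $Z$ in a block are dictated by its support in the earlier blocks. An independent vector can imitate these values only for a few supports fixed in advance, and it then almost misses those supports.

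## 3.2. Histories

Fix an integer $m$, a number $0<\eta\le1/100$ and a finite set $\mathcal A\subset[-1,1]$. Fix also a finite family $\Phi$ of continuous functions $\varphi:[-1,1]\times\mathcal A\to[-1,1]$ such that
$$\varphi(0,a)=0,\qquad\sum_{a\in\mathcal A}\varphi(x,a)=0.$$
Let the $Y_i$ be Bernoulli variables with mean $q$. Thus $X\in\mathcal T(f)$ means that the $X_i$ are independent, $|X_i|\le1$ and $P(X_i\ne0)\le q$.

We define disjoint blocks $B_1,\dots,B_m$ of coordinates recursively, and write $k_j=q|B_j|$. Let $H_j$ be the family of sets $h\subset B_1\cup\dots\cup B_j$ with $|h\cap B_l|\le2k_l$ for all $l\le j$. In particular $H_0=\{\emptyset\}$. Put
$$B_j=\mathcal A^{H_{j-1}}\times\{1,\dots,N_j\}.$$
For $i\in B_j$ and $h\in H_{j-1}$, let $a(i,h)\in\mathcal A$ be the entry of $i$ indexed by $h$.

Say that $x\in[-1,1]^n$ *sees* $(j,h)$ if, for some $\varphi\in\Phi$,
$$\Big|\sum_{i\in B_j}\varphi(x_i,a(i,h))\Big|>\eta k_j .\tag{2}$$
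Let $K$ consist of those $x\in[-1,1]^n$ such that:

(a) $|\operatorname{supp}x\cap B_j|\le(1+\eta)k_j$ for every $j$;

(b) whenever $x$ sees $(j,h)$, one has $|\operatorname{supp}x\cap h\cap B_l|\le\eta k_l$ for all $l<j$.

The set $K$ is compact and contains $0$. Call a set $W$ of coordinates *regular* if $(1-\eta)k_j\le|W\cap B_j|\le2k_j$ for all $j$.

**Lemma 6.** *One can choose $q,N_1,\dots,N_m$ so that $S(K^c)\le\gamma$, and $\operatorname{supp}Y$ is regular with probability at least $1-\gamma$.*

*Proof.* Fix $X\in\mathcal T(f)$, $j$ and $\varphi$. Give $B_j$ the uniform probability measure, and define functions on it by
$$\psi_a(i)=q^{-1}\mathbb E\varphi(X_i,a),\qquad e_{h,a}(i)=\mathbf 1_{\{a(i,h)=a\}}-|\mathcal A|^{-1}.$$
Then $|\psi_a|\le1$ and $\sum_a\psi_a=0$. So the sum in (2), at $x=X$, has mean $k_j\mu_h$, where
$$\mu_h=\sum_a\langle\psi_a,e_{h,a}\rangle.$$
Its variance is at most $k_j$.

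For fixed $a$, the $e_{h,a}$ are orthogonal and have norm at most $1$. The Bessel and Cauchy–Schwarz inequalities give $\sum_h\mu_h^2\le|\mathcal A|^2$.

Call $(j,\varphi,h)$ *exceptional* if $|\mu_h|>\eta/2$. There are at most $C=4m|\Phi||\mathcal A|^2/\eta^2$ exceptional triples.

For any fixed $h$ and $l$, the mean of $|\operatorname{supp}X\cap h\cap B_l|$ is at most $2qk_l$. By Markov's inequality, the conclusion of (b) fails for some exceptional triple with probability at most $2mCq/\eta$. Choose $q$ to make this at most $\gamma/2$.

By Chebyshev's inequality, the probability that (a) fails, or that (2) holds for some other triple, is at most
$$\sum_j\frac{1+4|\Phi||H_{j-1}|}{\eta^2k_j}.$$
Since $H_{j-1}$ does not depend on $N_j$, choosing $N_1,N_2,\dots$ successively large makes this at most $\gamma/2$. These choices do not depend on $X$. Regularity also follows from Chebyshev's inequality when the $k_j$ are large. ∎

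For $W\in H_m$ let $W_{<j}=W\cap(B_1\cup\dots\cup B_{j-1})$. For $i\in B_j$ put
$$a_i^W=a(i,W_{<j}),\qquad z(W)_i=\mathbf 1_{\{i\in W\}}\,a_i^W .$$
Note that $z(W)\in B(Y)$ when $W=\operatorname{supp}Y$.

For $x\in K$, let $J(x)$ be the largest $j$ such that $x$ sees $(j,W_{<j})$, or $0$ if there is none. By the definition of $K$,
$$j<J(x)\ \Longrightarrow\ |\operatorname{supp}x\cap W\cap B_j|\le\eta k_j,\tag{3}$$
$$j>J(x)\ \Longrightarrow\ \Big|\sum_{i\in B_j}\varphi(x_i,a_i^W)\Big|\le\eta k_j\quad\text{for all }\varphi\in\Phi.\tag{4}$$

## 3.3. Three is necessary for norms

*Proof of theorem 3.1.1 (i).* Take $\mathcal A=\{-1,1\}$ and the single function $\varphi(x,a)=xa$. Define the norm
$$g(x)=\eta\|x\|_\infty+\max_{W\in H_m}\Big|\frac1m\sum_{j=1}^mT_j\Big|,\qquad T_j=\frac1{k_j}\sum_{i\in B_j}\big(1+2\cdot\mathbf 1_{\{i\in W\}}\big)a_i^Wx_i .$$
For regular $W$ we have $g(z(W))\ge3(1-\eta)$.

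Now let $x\in K$ and $W\in H_m$.

Case $j<J(x)$: By (a) and (3), $|T_j|\le1+3\eta$.

Case $j=J(x)$: By (a), $|T_j|\le3+3\eta$.

Case $j>J(x)$: Put $b_i=a_i^Wx_i$ for $i\in B_j$. Then $\sum|b_i|\le(1+\eta)k_j$, and $|\sum b_i|\le\eta k_j$ by (4). So the positive parts of the $b_i$ sum to at most $(1+2\eta)k_j/2$, and so do the negative parts. Hence $|T_j|\le\eta+(1+2\eta)$.

It follows that $g\le1+4\eta+2/m$ on $K$. Choose $\eta,m$ with $4\eta+2/m<\gamma$ and apply lemma 6. ∎

## 3.4. Four summands are not enough

Take $m=5$, $\eta=1/100$ and
$$\mathcal A=\{\pm(1-16^{-l}):1\le l\le50\}.$$
For $a=1-\beta$ with $\beta=16^{-l}$, choose a continuous $w(\cdot,a):[-1,1]\to[0,1]$ with three properties:

- $w(x,a)\ge\frac12$ for $x\ge\beta/4$;
- $w(x,a)=1$ if $1-x$ or $-x$ lies in $[\beta/4,3\beta/2]$;
- $w(x,a)\le\frac12\mathbf 1_{\{x>0\}}+\mathbf 1_{\{\beta/8<1-x<2\beta\}}+\mathbf 1_{\{\beta/8<-x<2\beta\}}$.

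Put $w(x,-a)=w(-x,a)$. Then $w(0,\cdot)=0$. The intervals $(\beta/8,2\beta)$ are disjoint, so the average $\bar w(x)$ of $w(x,a)$ over $a\in\mathcal A$ satisfies
$$\bar w(x)\le\tfrac14+\tfrac4{100}=0.29.\tag{5}$$

**Lemma 7.** *If $x_1,x_2,x_3\in[-1,1]$ have sum $a\in\mathcal A$, then $\sum_rw(x_r,a)\ge1$.*

*Proof.* We may assume $a=1-\beta$ and $x_1\ge x_2\ge x_3$. If $x_2\ge\beta/4$, the first two terms suffice.

Otherwise $1-x_1=\beta+x_2+x_3<3\beta/2$. If $1-x_1\ge\beta/2$, then $w(x_1,a)=1$.

In the remaining case, $-\beta\le x_2+x_3<-\beta/2$. So $-5\beta/4<x_3<-\beta/4$, and $w(x_3,a)=1$. ∎

*Proof of theorem 3.1.1 (ii).* Apply lemma 6 with $\Phi=\{x\operatorname{sgn}a,\ w(x,a)-\bar w(x)\}$. We claim that $z(W)\notin K^{(4)}$ for regular $W$.

Suppose $z(W)=x^1+\dots+x^4$ with $x^r\in K$. Choose $j\in\{1,\dots,5\}$ different from all four numbers $J(x^r)$. Let $R=\{r:J(x^r)<j\}$.

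Case $|R|=4$: Apply (4) to $x\operatorname{sgn}a$ and sum over $r$. This gives
$$\sum_{i\in W\cap B_j}|a_i^W|\le0.04k_j.$$
But the left side is at least $0.99\cdot\frac{15}{16}k_j$, a contradiction.

Case $|R|\le3$: By (3), there are at least $0.95k_j$ indices $i\in W\cap B_j$ at which every $x^r$ with $r\notin R$ vanishes. At these indices $\sum_{r\in R}x_i^r=a_i^W$. Use lemma 7, adding zero summands if necessary, and then (4), (5) and (a):
$$0.95k_j\le\sum_{r\in R}\sum_{i\in B_j}w(x_i^r,a_i^W)\le3(0.29\cdot1.01+0.01)k_j<0.91k_j .$$
This contradiction proves the claim.

Order the coordinates block by block, and let $W=\operatorname{supp}Y$. For $i\in B_j$, put $Z_i=Y_i\,a(i,W_{<j})$ if $W_{<j}\in H_{j-1}$, and $Z_i=0$ otherwise. Each $Z_i$ is a function of $Y_1,\dots,Y_i$, and $|Z_i|\le Y_i$. So $Z$ is conditionally tail bounded.

By the claim, $P(Z\notin K^{(4)})\ge1-\gamma$. For a sum of four mixtures this probability would be at most $4\gamma<1-\gamma$.

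Finally define
$$g(x)=\min_{r=0,1,2,\dots}\big(r+\lambda\operatorname{dist}(x,K^{(r)})\big).$$
This function is Lipschitz and subadditive, and $g\le1$ on $K$. The set $K^{(4)}$ is compact and contains $K^{(r)}$ for $r\le4$. So for large $\lambda$ we have $g(z(W))\ge5$ for each of the finitely many regular $W$. ∎

# Chapter 4. Arbitrary functions of independent random variables

## 4.1. Overview

We now compare $S$ and $M$ on the same set. Put $e_k(\ell)=\sum_{j=0}^k\ell^j/j!$. For $0<p<1$, define $L=L(p)$ and $\Lambda_n(p)$ by
$$p=P(\xi_1+\dots+\xi_n\ge L)=e^{-L}e_{n-1}(L),\qquad\Lambda_n(p)=\Big(1+\frac Ln\Big)e^{-L}.$$
Up to factors depending only on $n$, the quantity $\Lambda_n(p)$ equals $p/\log^{n-2}(e/p)$. Also put
$$\kappa=\max_{\delta>0}\frac{(1-e^{-\delta})^2}{\delta}=0.40726\ldots$$

**Theorem 4.1.1.** *Let $n\ge2$.*

(i) *For all tail bounds and all Borel $V$ with $p=M(V)\in(0,1)$,*
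$$\frac{\Lambda_n(p)}{8n\log(2n)}\le S(V)\le p .$$

(ii) *If $n=2$, then $S(V)\ge\kappa M(V)$ for all tail bounds and all Borel $V$.*

(iii) *If the tail bounds are continuous, then for each $p\in(0,1)$ there is a finite $V$ with $M(V)\ge p$ and $S(V)\le3\Lambda_n(p)$. For such tails and $n=2$, the constant $\kappa$ cannot be increased.*

In particular, for any fixed Borel $g$, the ratio $\log S_g(t)/\log M_g(t)$ tends to $1$ whenever $M_g(t)$ tends to $0$ through positive values.

On the other hand, $L(1/2)=n+O(\sqrt n)$. So (iii) shows that $S(V)$ can be exponentially small in $n$ while $M(V)\ge1/2$. Some hypothesis on $g$ is therefore needed in theorem 2.4.1.

Write $y(a)=(y_1(a_1),\dots,y_n(a_n))$ and
$$A=\{a\in[0,\infty)^n:B(y(a))\cap V\ne\emptyset\}.$$
The set $A$ is increasing, and $P(\xi\in A)=M(V)$. Both lower bounds come from packing boxes into $A$.

**Lemma 8 (packing).** *Let $a^1,\dots,a^N\in A$, and let $I_{ji}\subset[a_i^j,\infty)$ be intervals. If $I_{1i},\dots,I_{Ni}$ are disjoint for each $i$, then*
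$$S(V)\ge\sum_j\prod_iP(\xi_i\in I_{ji}).$$

*Proof.* Choose $x^j\in V$ with $|x^j|\le y(a^j)$. Put $X_i=x_i^j$ when $\xi_i\in I_{ji}$, and $X_i=0$ if there is no such $j$. Then $X\in\mathcal T(f)$. Moreover $X\in V$ on each of the disjoint events $\{\xi\in\prod_iI_{ji}\}$. ∎

## 4.2. Main result in any dimension

*Proof of theorem 4.1.1 (i).* Let $\delta=\log(2n)$. Take a compact $A_0\subset A$ whose probability is close to $p$. Given a nonempty $A_{j-1}$, choose $a^j\in A_{j-1}$ with the least coordinate sum $\ell_j$, and put
$$A_j=\{a\in A_{j-1}:|a_i-a_i^j|\ge\delta\text{ for all }i\}.$$
By compactness the process reaches the empty set. Put $r_j=P(\xi\in A_j)$. Every point of $A_{j-1}$ has coordinate sum at least $\ell_j$, so $\ell_j\le L(r_{j-1})$, where $L(0)=\infty$.

For $s,\ell\ge0$,
$$e^{-s}P(\xi_2+\dots+\xi_n\ge\ell-s)\le e^{-\ell}e_{n-2}(\ell).$$
Integrating over the $n$ removed slabs, each of width $2\delta$, gives
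$$r_{j-1}-r_j\le2n\delta\,e^{-\ell_j}e_{n-2}(\ell_j).$$

Apply lemma 8 with $I_{ji}=[a_i^j,a_i^j+\delta)$. Since $(1-e^{-\delta})^n\ge1/2$,
$$S(V)\ge\frac12\sum_je^{-\ell_j}\ge\frac1{4n\delta}\sum_j\frac{r_{j-1}-r_j}{e_{n-2}(\ell_j)}\ge\frac1{4n\delta}\int_0^{r_0}\frac{dr}{e_{n-2}(L(r))}.$$

Let $r_0\to p$ and substitute $r=e^{-\ell}e_{n-1}(\ell)$, so that $dr=-e^{-\ell}\ell^{n-1}d\ell/(n-1)!$. Comparing coefficients shows
$$(\ell-n+2)\,e_{n-2}(\ell)\le\frac{\ell^{n-1}}{(n-2)!}.$$
Hence
$$S(V)\ge\frac1{4n\delta}\int_L^\infty\frac{\ell-n+2}{n-1}e^{-\ell}\,d\ell=\frac{(L-n+3)e^{-L}}{4n(n-1)\delta}.$$
For $L\ge3n$ this is at least $\Lambda_n(p)/(8n\delta)$.

For $L<3n$, use lemma 8 with the single point $a^1$ and $I_{1i}=[a_i^1,\infty)$. Letting $r_0\to p$ gives $S(V)\ge e^{-L}\ge\Lambda_n(p)/4$, which suffices. ∎

## 4.3. Main result for two variables

*Proof of theorem 4.1.1 (ii).* Assume $A\neq\emptyset$. The set $D=\{(e^{-a_1},e^{-a_2}):a\in A\}$ is a decreasing subset of $(0,1]^2$ with area $M(V)$. Define
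$$w(s)=\sup\{w>0:(we^s,we^{-s})\in D\}\le e^{-|s|}.$$
The coordinates $(w,s)$ have Jacobian $2w$, so $M(V)=\int_{\mathbb R}w(s)^2\,ds$. Because $D$ is decreasing, $w(s)e^s$ is nondecreasing and $w(s)e^{-s}$ is nonincreasing.

Let $\delta=1.256\ldots$ attain the maximum defining $\kappa$; it solves $e^\delta=1+2\delta$. Put $\rho=e^{-\delta}$, and note that $\rho<1/2$. For $\theta\in[0,\delta)$ and $k\in\mathbb Z$, set
$$s_k=\theta+k\delta,\qquad w_k=w(s_k),\qquad u_k=w_ke^{s_k},\qquad v_k=w_ke^{-s_k}.$$

The rectangles $(u_{k-1},u_k]\times(v_{k+1},v_k]$ have disjoint projections on both axes. After scaling by any factor less than $1$, their upper right corners lie in $D$. Apply lemma 8 to finitely many of them and pass to the limit:
$$\begin{aligned}S(V)&\ge\sum_k(w_k-\rho w_{k-1})(w_k-\rho w_{k+1})\\&=(1-\rho)^2\sum_kw_k^2+\rho\sum_k(w_{k+1}-w_k)^2-\frac{\rho^2}2\sum_k(w_{k+1}-w_{k-1})^2.\end{aligned}$$
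The last sum is at most four times the middle one, and $2\rho^2\le\rho$. So $S(V)\ge(1-\rho)^2\sum_k w_k^2$. Averaging over $\theta$ gives
$$S(V)\ge\frac{(1-\rho)^2}{\delta}M(V)=\kappa M(V).\qquad∎$$

## 4.4. Extremal sets

*Proof of theorem 4.1.1 (iii).* Continuity gives $f_i(y_i(s))=e^{-s}$, so $y_i$ is strictly increasing.

Fix $0<L'<L(p)$. The simplex $\{a\ge0:\sum a_i=L'\}$ has a countable dense subset in which distinct points differ in every coordinate. The orthants above these points cover $\{a>0:\sum a_i>L'\}$, which has probability greater than $p$. So for some finite subset $F$, the set $V=y(F)$ has $M(V)\ge p$.

For $X\in\mathcal T(f)$ and $a\in F$, put $\rho_i(a)=e^{a_i}P(X_i=y_i(a_i))$, which is at most $1$. Then
$$P(X\in V)=e^{-L'}\sum_{a\in F}\prod_i\rho_i(a).\tag{6}$$
For fixed $i$ the events $\{X_i=y_i(a_i)\}$ are disjoint. Hence, for $s\ge0$,
$$\sum_{a:\,a_i\le s}\rho_i(a)\le\mathbb E\min\{1/f_i(|X_i|),e^s\}\le\mathbb E\min\{e^{\xi_i},e^s\}=1+s .$$

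Put $b=2L'/n$. Each $a\in F$ satisfies $\sum_i(b-a_i)_+\ge L'$. Therefore
$$\sum_a\prod_i\rho_i(a)\le\frac1{L'}\sum_i\sum_a\rho_i(a)(b-a_i)_+\le\frac n{L'}\int_0^b(1+s)\,ds=2\Big(1+\frac{L'}n\Big).$$
For $L'$ close to $L(p)$, (6) gives $S(V)\le3\Lambda_n(p)$.

Now let $n=2$. Fix $i$ and list $F$ as $a^1,a^2,\dots$ in increasing order of the $i$th coordinate. Put
$$T_k=\sum_{j\ge k}P(X_i=y_i(a_i^j))\le e^{-a_i^k}.$$
When $T_{k+1}>0$,
$$\rho_i(a^k)^2\le(1-T_{k+1}/T_k)^2\le\kappa\log(T_k/T_{k+1}).$$

So the indices with $T_{k+1}\ge e^{-L'}$ contribute at most $\kappa L'$ to $\sum_k\rho_i(a^k)^2$. The next index contributes at most $1$. All later indices together contribute at most $1$, since their total probability is below $e^{-L'}$ and $a_i^k\le L'$.

By (6) and the Cauchy–Schwarz inequality, $S(V)\le(\kappa L'+2)e^{-L'}$. Meanwhile $M(V)\ge(1+L)e^{-L}$. Let $L'\to L$, and then $L\to\infty$. ∎

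## 4.5. Finite sets in three dimensions

We return to example 1, now with $n=3$ and $f_i(t)=2^{-t}$. The input is a nonempty finite $V\subset\mathbb Q^3$, with numerators and denominators written in unary. To estimate $S(V)$ *within a factor* $\phi$ means to output an interval $[s,\phi s]$ containing it.

Here $M(V)$ is the volume of a union of $|V|$ boxes in the unit cube, and it can be estimated within a factor $2$ in polynomial time. Theorem 4.1.1 then estimates $S(V)$ within a factor $O(\log(e/M(V)))$.

**Theorem 4.5.1.** *Assume the Exponential Time Hypothesis, and let $0<\gamma<1$. No polynomial time algorithm estimates $S(V)$ within a factor $O(\log^{1-\gamma}(e/M(V)))$.*

*Proof.* Consider $k$ variables with labels in $\{1,\dots,m\}$, and a constraint $R_{ij}\subset\{1,\dots,m\}^2$ for each pair $i<j$. Let $\mathrm{OPT}$ be the largest number of constraints that one labeling satisfies.

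Dinur and Manurangsi [15, Theorem 1] proved the following under the hypothesis. For any fixed $\rho>0$, no polynomial time algorithm distinguishes $\mathrm{OPT}=\binom k2$ from
$$\mathrm{OPT}<\binom k2\,\frac{2^{(\log k)^{1/2+\rho}}}{k}.$$
Instances with bounded $k$ are solvable by enumeration. So $\mathrm{OPT}$ cannot be estimated in polynomial time within a factor $O(k^{1-\gamma})$.

Assume $\mathrm{OPT}\ge1$. Put $x_{ia}=i-a/(m+1)$ and
$$V=\{(x_{ia},\,x_{jb},\,2k-i-j):i<j,\ (a,b)\in R_{ij}\}.$$

Given a labeling $\ell$, let $X_1=x_{i,\ell(i)}$ when $\lfloor Y_1\rfloor=i\in\{1,\dots,k\}$, and $X_1=0$ otherwise. Define $X_2$ likewise from $Y_2$, and put $X_3=\lfloor Y_3\rfloor$. Each satisfied constraint contributes $4^{-k}/8$ to $P(X\in V)$.

Conversely, for $X\in\mathcal T(f)$ put
$$\alpha_{ia}=2^{i-1}P(X_1=x_{ia}),\qquad\beta_{ia}=2^{i-1}P(X_2=x_{ia}).$$
The tail bounds give $\sum_a\alpha_{ia}\le1$, $\sum_a\beta_{ia}\le1$, and
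$$P(X\in V)\le4^{1-k}\sum_{i<j}\ \sum_{(a,b)\in R_{ij}}\alpha_{ia}\beta_{jb}.$$
Label the variables independently, giving $i$ the label $a$ with probability at least $(\alpha_{ia}+\beta_{ia})/2$. This shows that the double sum is at most $4\,\mathrm{OPT}$. Hence
$$\tfrac18\,\mathrm{OPT}\le4^kS(V)\le16\,\mathrm{OPT}.$$

Since $M(V)\ge S(V)\ge4^{-k}/8$, we have $\log(e/M(V))=O(k)$. An algorithm as in the theorem would therefore estimate $\mathrm{OPT}$ within a factor $O(k^{1-\gamma})$, a contradiction. ∎

# References

[1] S. J. Harrison, *On sharpest tail bounds for functions of tail bounded random variables*, arXiv:2604.04267.

[2] S. J. Harrison, *Tail bounds via southwest boundary*, arXiv:2604.21113.

[3] A. Skripka, *Two-sided bounds for the tracial seminorm of multilinear Schur multipliers*, Linear Algebra Appl. 700 (2024), 158–183.

[4] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

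[5] S. Kwapień and W. A. Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser, 1992.

[6] D. Davis and S. Power, *The sharp one-dimensional convex sub-Gaussian comparison constant*, arXiv:2604.03170.

[7] E. M. Khribch and B.-E. Chérief-Abdellatif, *Convex order under a tail envelope*, arXiv:2612.04017.

[8] A. Song, *Sum of Gaussian vectors and large sets*, arXiv:2602.22342.

[9] D. M. Hua, A. Song and S. Tudose, *On Talagrand's convexity conjecture*, arXiv:2605.10908.

[10] T. Mao, B. Wang and R. Wang, *Sums of standard uniform random variables*, J. Appl. Probab. 56 (2019), 918–936.

[11] C. McDiarmid, *Clutter percolation and random graphs*, Math. Programming Stud. 13 (1980), 17–25.

[12] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

[13] E. Giné and J. Zinn, *Some limit theorems for empirical processes*, Ann. Probab. 12 (1984), 929–989.

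[14] A. Córdoba and R. Fefferman, *A geometric proof of the strong maximal theorem*, Ann. of Math. 102 (1975), 95–100.

[15] I. Dinur and P. Manurangsi, *ETH-hardness of approximating 2-CSPs and directed Steiner network*, arXiv:1805.03867.

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
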